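# DuoRank: The Burn-in Cost of Online Ranking and Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment of items to $K$ positions when each of $d$ eligible item–position pairs has its own click probability and clicks are independent. The expected reward is unimodal, and the asymptotic regret is of order $(d/\Delta)\log T$, where $\Delta$ is the reward gap. We show that this rate can underestimate the regret by a factor of almost $K$. From a polynomial horizon on, and up to logarithmic factors, the optimal worst-case regret is
$$\frac{K^2+d\log T}{\Delta}.$$
With $O(K)$ eligible pairs, the first term dominates until $T$ is almost exponential in $K$. With $K^2$ pairs, it improves the $K^3/\Delta$ term of earlier bounds.

We prove the analogous law for paths and flows in a simple graph with $n$ vertices, $d$ arcs and actions of size $m$, where $K^2$ becomes $\min(md,n^2)$. We also prove it for semi-bandits whose unimodality graph brings in at most $\ell$ arms per move, where $K^2$ becomes $\ell d$. The lower bound rests on moment matching, and the upper bound on a balanced dual certificate of optimality.

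## 1 Introduction

An online ranking system repeatedly fills $K$ positions with items and observes which of them are clicked. Although there are exponentially many recommendations, the regret can be small. For a family of click models with a common order on the $L$ items, UniRank (Gauthier et al., 2022) has regret $O((L/\Delta)\log T)+O(\log\log T)$. The reason is unimodality: once the best recommendation is the leader, only its neighbors need to be tested. Gauthier et al. propose this local view as a way to analyze the intrinsic complexity of combinatorial semi-bandits.

The local view controls the coefficient of $\log T$. It says little about the remaining term, which we call the *burn-in*. For UniRank, that term is bounded by a sum over all ordered partitions of the items. For general semi-bandits with $d$ independent arms and actions of size $m$, known bounds have a leading coefficient of about $d/\Delta$ and a burn-in of at least $md/\Delta$. So does the local constant describe the regret at realistic horizons, or is there a second source of difficulty?

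We show that there is one, and we determine its worst-case size up to logarithmic factors (Theorem 5.1 and Table 1).

- **Lower bound.** There are ranking problems with $O(K)$ parameters and independent clicks on which any algorithm with a polynomial regret guarantee pays about $K^2/\Delta$. The hard instances have a unique optimum with gap at least $\Delta$.
- **Upper bound.** An optimistic algorithm, DuoRank, pays a burn-in of about $(K^2+d)/\Delta$ on every ranking instance with a unique optimum. Its coefficient of $\log T$ is $O((d/\Delta)\log K)$.

**Table 1.** Regret for ranking with $K$ positions and $d$ eligible pairs, omitting powers of $\log d$ and $\log\log T$. UniRank uses a different model and its own definition of $\Delta$.

| Result | Model | Coefficient of $\log T$ | Burn-in |
|---|---|---|---|
| DuoRank (this paper) | independent clicks | $d/\Delta$ | $(K^2+d)/\Delta$ |
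| Lower bound (this paper) | independent clicks | $d/\Delta$ | $K^2/\Delta$ |
| OLS-UCB (Degenne & Perchet, 2016) | independent clicks | $d/\Delta$ | $Kd/\Delta+\mathrm{poly}(d)/\Delta^2$ |
| CombUCB1 (Kveton et al., 2015) | any joint law | $Kd/\Delta$ | $Kd$ |
| UniRank (Gauthier et al., 2022) | common order on items | $L/\Delta$ | not quantified |

A further consequence concerns unimodality itself. If each move of the unimodality graph brings in at most $\ell$ arms, the burn-in is at most about $\ell d/\Delta$, and this is tight. The rate $d/\Delta$ is thus reliable when moves are swaps, but it can be off by the length of the moves in general.

Section 2 reviews earlier work, and Section 3 defines the setting. Section 4 describes DuoRank and Section 5 states the results. All proofs are in the appendix.

## 2 Related Work

**Unimodal bandits and ranking.** OSUB (Combes & Proutière, 2014) explores only around a leader, so its asymptotic regret depends on the degree of a graph and not on its size. GRAB (Gauthier et al., 2021) applies this idea to the position-based model. UniRank applies it to generic click models, close to those of TopRank (Lattimore et al., 2018). Our ranking model contains the position-based model and needs no order on items. It does not contain the cascade model.

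**Combinatorial semi-bandits.** Matchings and paths are founding examples of this setting (Gai et al., 2012). Kveton et al. (2015) prove an $O((md/\Delta)\log T)$ bound and show that it is tight for perfectly correlated arms. For independent arms, the factor $m$ can be removed from the coefficient of $\log T$ up to logarithms (Combes et al., 2015; Degenne & Perchet, 2016; Perrault et al., 2020; Zhang & Combes, 2024). It reappears in the other terms of these bounds. Wagenmaker et al. (2021) express the burn-in through a Gaussian width, whose general bound is again about $md$.

**Non-asymptotic lower bounds.** Simchowitz et al. (2017) and Garivier et al. (2019) show that asymptotic bounds can be misleading. The closest results to ours concern pure exploration. Chen et al. (2017) prove that the logarithm of the number of actions is needed for a specially designed set system. Katz-Samuels et al. (2020) prove that the Gaussian width is needed by non-adaptive maximum-likelihood procedures. Our bound holds for adaptive algorithms on matchings and paths. We know of no earlier bound there that exceeds the asymptotic constant by a polynomial factor.

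**Borrowed tools.** Moment matching is a standard method for lower bounds on support-size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019). Measures supported on perfect squares appear in the dual polynomial for OR (Špalek, 2008). Sharing a gap among the arms of an action follows Wang & Chen (2017), who share it equally. Shortest-path potentials are classical, and our use of them has a counterpart in the girth bound for Eulerian digraphs of Huang et al. (2013).

## 3 Ranking and Routing in a Semi-Bandit Setting

A *problem* is a known family $\mathcal A$ of subsets of a set of at most $d$ *arms*. Its members are called *actions*. Each action has at most $m$ arms, and each arm belongs to some action.

An *instance* gives each arm $e$ a reward distribution on $[0,1]$ with unknown mean $\theta_e$. At each iteration $t\in[T]$, the algorithm chooses an action $a(t)$, observes the rewards of its arms and collects their sum. The algorithm may know $T$.

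Let $\mu_a=\sum_{e\in a}\theta_e$, let $a^*$ be an optimal action, and let $\Delta_a=\mu_{a^*}-\mu_a$. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{a(t)}\Big].$$
The *gap* of the instance is the smallest positive $\Delta_a$. We write $\Delta_e$ for the smallest positive $\Delta_a$ with $e\in a$, and set $\Delta_e=\infty$ if there is none.

**Illustration 3.1 (Ranking).** The arms are the eligible pairs $(i,k)$ of an item and a position. An action fills every position with an eligible item and uses no item twice. The position-based model is the case $\theta_{(i,k)}=\theta_i\kappa_k$.

**Illustration 3.2 (Flows).** The arms are the arcs of a digraph without loops or parallel arcs. The actions are all arc sets with a prescribed difference between out-degree and in-degree at each vertex. This includes source–sink paths in an acyclic graph and bipartite perfect matchings.

Two actions are *neighbors* if they span an edge of the polytope $\mathrm{conv}(\mathcal A)$. Every suboptimal action has a better neighbor, so the expected reward is unimodal on this graph.

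### 3.1 Modeling Assumptions

**Assumption 3.1 (Independence).** Rewards are independent across arms and iterations.

We consider three classes of problems, each with a parameter $M$.

| Class | Problems with at most $d$ arms | Range | $M$ |
|---|---|---|---|
| $\mathrm{Rank}(K,d)$ | ranking with at most $K$ positions | $K\le d$ | $K^2$ |
| $\mathrm{Flow}(n,d,m)$ | flows on at most $n$ vertices, with actions of size at most $m$ | $m\le d\le n^2$ | $\min(md,n^2)$ |
| $\mathrm{Move}(\ell,d)$ | any $\mathcal A$ in which neighbors $a,b$ satisfy $\lvert b\setminus a\rvert\le\ell$ | $\ell\le d$ | $\ell d$ |

Like other gap-dependent lower bounds, ours needs a consistency condition. We use a weak polynomial one.

**Definition 3.1 (Reasonable algorithm).** Let $\alpha\ge1$. An algorithm is *$\alpha$-reasonable* on a class if
$$R(T)\le\big(d/\min(\Delta,1)\big)^\alpha\sqrt T$$
for every $T$ and every instance in the class, where $\Delta$ is the gap of that instance.

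## 4 DuoRank Algorithm

DuoRank adds two bonuses to the empirical reward. The first is computed arm by arm and grows only like $\sqrt{\log\log T}$. The second is shared by the whole action, as in ESCB (Combes et al., 2015), and carries the factor $\log T$.

**Algorithm 1: DuoRank**

**Require:** the family $\mathcal A$ and the horizon $T$.

Set $J=1+\lfloor\log_2T\rfloor$, $\rho=\sqrt{\log(mJ)}$ and $\lambda=2\log(eT)$. For $t=1,\dots,T$:

1. Let $N_e$ be the number of past observations of arm $e$, and $\hat\theta_e$ their average. If there are none, set $N_e=\hat\theta_e=1$.
2. Set $u_e=\hat\theta_e+\rho/\sqrt{N_e}$ and $b(a)=\sqrt{\lambda\sum_{e\in a}1/N_e}$.
3. Play $a(t)\in\arg\max_{a\in\mathcal A}\big\{\sum_{e\in a}u_e+b(a)\big\}$ and observe its rewards.

ESCB puts a term $m\log\log T$ inside the shared bonus, which multiplies the burn-in by $m$. In DuoRank this part of the optimism is linear in the action, so it can be analyzed by linear programming duality.

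## 5 Theoretical Analysis

Below, $c,C,C_0$ denote positive universal constants.

**Theorem 5.1 (Two-term law).** *Consider any of the three classes, with $K$, $m$ or $\ell$ respectively at least $C_0$. Let $0<\Delta\le2^{-11}$.*

*(i) For every $T\ge3$ and every instance with a unique optimum and gap at least $\Delta$, DuoRank satisfies*
$$R(T)\le C\log d\cdot\frac{M\log(d\log T)+d\log T}{\Delta}.$$
*Moreover, DuoRank is $C$-reasonable.*

*(ii) For every $\alpha$-reasonable algorithm and every $T\ge(d/\Delta)^{12\alpha}$, the class contains a Bernoulli instance with a unique optimum and gap at least $\Delta$ on which*
$$R(T)\ge c\cdot\frac{M/\log^6d+d\log T}{\Delta}.$$

Part (i) follows from an instance-dependent bound. Call a family of positive numbers $(g_e)_{e\notin a^*}$ a *certificate* if
$$\sum_{e\in a\setminus a^*}g_e\le\Delta_a\qquad\text{for every suboptimal action }a.$$
Let $G$ be the infimum of $\sum_{e\notin a^*}1/g_e$ over all certificates. DuoRank does not compute a certificate.

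**Theorem 5.2 (Upper bound on the regret of DuoRank).** *For every problem and every instance,*
$$R(T)\le8(9+\log m)\,\lambda\sum_e\frac1{\Delta_e}+(32\rho^2+16)\,G+4(1+\rho)d+m.$$

The choice $g_e=\Delta/m$ always gives $G\le md/\Delta$. The next lemma gives better certificates.

**Lemma 5.3 (Balanced certificates).** *Suppose that the optimum is unique and the gap is at least $\Delta$. Then:*

- *$G\le2n^2\log n/\Delta$ for flows on $n$ vertices;*
- *$G\le\big(2d+4(K+1)^2\log(K+1)\big)/\Delta$ for ranking with $K$ positions;*
- *$G\le\ell d/\Delta$ in $\mathrm{Move}(\ell,d)$.*

Part (ii) builds on the following alternative, which holds for every algorithm.

**Theorem 5.4 (Cost of ruling out a long move).** *Let $k\ge3$ and $h\ge10r$ be integers, where $r=\lceil\log_2k\rceil+5$. Let $0<\Delta\le2^{-11}$ and $T\ge2k^2h^2/\Delta^2$. There exist*

- *a ranking problem with at most $3kh$ positions and $2kh^2$ eligible pairs, and*
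- *a path problem with at most $3kh$ vertices, at most $2kh^2$ arcs, and paths of length $3k$,*

*on each of which every algorithm satisfies at least one of the following:*

*(a) $R(T)\ge2^{-23}k^2h^2/(r^4\Delta)$ on a Bernoulli instance with a unique optimum and gap at least $\Delta$;*

*(b) $R(T)\ge\Delta T/16$ on a Bernoulli instance with gap at least $\Delta/k$.*

In this construction, an incumbent action competes with challengers that pick one of $h^2$ arms in each of $k$ windows. A challenger wins if enough windows contain a slightly better arm. Moment matching hides the number of such windows from a learner that examines only a small fraction of each window. The learner cannot save by examining a few windows completely, because every play of a challenger costs at least $\Delta$ and samples only one of these arms per window.

### 5.1 Discussion

**Remark 5.1 (Length of the burn-in).** In $\mathrm{Rank}(K,K)$, the coefficient of $\log T$ is $K/\Delta$ up to a logarithm. The term $K^2/\Delta$ dominates until $\log T$ reaches $K/\mathrm{polylog}(K)$. At polynomial horizons, the bound of Kveton et al. (2015) is therefore tight up to logarithms for sparse ranking, even with independent clicks.

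**Remark 5.2 (Computation and dependence).** As with ESCB, we do not claim that step 3 runs in polynomial time. With $\lambda=0$ and $\rho^2=\log(mJT)$, however, DuoRank becomes a version of CombUCB1 and needs one linear optimization per iteration. Appendix B then gives $R(T)=O\big((G+d)\log(mT)\big)$ for any joint law of the arms. For ranking and flows at polynomial horizons, the lower bound is thus met up to logarithms by an efficient algorithm that does not use independence.

**Remark 5.3 (Ranking without eligibility constraints).** The separation persists when every pair is eligible. Appendix D.4 gives $K\times K$ instances with $\sum_e1/\Delta_e=O((K\log K)/\Delta)$ on which reasonable algorithms pay $\Omega\big(K^2/(\Delta\log^4K)\big)$.

**Remark 5.4 (Scope).** The lower bound is a worst case over each class. It does not say that $G$ is the right burn-in for every graph. We have not optimized the constants or the powers of $\log d$.

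## 6 Conclusion

The regret of ranking and routing has two parts. The local analysis around the leader gives $(d/\Delta)\log T$. Ruling out long moves costs a further $K^2/\Delta$ for ranking and $\min(md,n^2)/\Delta$ for flows, up to logarithmic factors. DuoRank attains both parts at once. Two natural next questions are the burn-in of each individual graph and the extension to non-bipartite matchings.

## References

- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- Combes, R. and Proutière, A. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.
- Combes, R., Talebi, M. S., Proutière, A., and Lelarge, M. Combinatorial bandits revisited. NeurIPS, 2015.
- Degenne, R. and Perchet, V. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.
- Gai, Y., Krishnamachari, B., and Jain, R. Combinatorial network optimization with unknown variables. IEEE/ACM Transactions on Networking, 2012.
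- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research, 2019.
- Gauthier, C.-S., Gaudel, R., Fromont, E., and Lompo, B. A. Parametric graph for unimodal ranking bandit. ICML, 2021.
- Gauthier, C.-S., Gaudel, R., and Fromont, E. UniRank: unimodal bandit algorithm for online ranking. ICML, 2022.
- Huang, H., Ma, J., Shapira, A., Sudakov, B., and Yuster, R. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. Combinatorics, Probability and Computing, 2013.
- Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound. NeurIPS, 2020.
- Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
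- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: a practical algorithm for online stochastic ranking. NeurIPS, 2018.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Perrault, P., Boursier, E., Perchet, V., and Valko, M. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020.
- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM Journal on Computing, 2009.
- Simchowitz, M., Jamieson, K., and Recht, B. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.
- Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.
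- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.
- Zhang, R. and Combes, R. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.

## A Organisation of the Appendix

Appendices B, C and D prove Theorem 5.2, Lemma 5.3 and Theorem 5.4. They can be read independently. Appendix E combines them into Theorem 5.1. We write $x^+=\max(x,0)$.

## B Proof of Theorem 5.2 (Upper Bound on the Regret of DuoRank)

Give each arm an i.i.d. sequence of rewards, read in order as the arm is played. Let $\hat\theta_{e,s}$ be the average of its first $s$ terms.

### B.1 Optimism

Define
$$Z_e=\max_{1\le s\le T}\big(\sqrt s\,(\theta_e-\hat\theta_{e,s})-\rho\big)^+.$$
Apply Hoeffding's maximal inequality on each of the $J$ ranges $2^j\le s<2^{j+1}$. For $z\ge0$, this gives
$$\mathbb P(Z_e>z)\le Je^{-(\rho+z)^2}\le e^{-z^2}/m.$$
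Hence
$$\mathbb E\,e^{Z_e^2/2}=1+\int_0^\infty ze^{z^2/2}\,\mathbb P(Z_e>z)\,dz\le1+\frac1m.$$
The variables $Z_e$ are independent. By Markov's inequality, the event $\mathcal E=\{\sum_{e\in a^*}Z_e^2\le\lambda\}$ fails with probability at most $e^{1-\lambda/2}=1/T$. Its failure contributes at most $m$ to the regret.

Assume $\mathcal E$, fix an iteration, and write $a=a(t)$. Every arm satisfies $\theta_e-u_e\le Z_e/\sqrt{N_e}$. By Cauchy–Schwarz, and then by the choice of $a$,
$$\sum_{e\in a^*\setminus a}\theta_e\le\sum_{e\in a^*\setminus a}u_e+b(a^*)\le\sum_{e\in a\setminus a^*}u_e+b(a).$$
Thus $\Delta_a\le\sum_{e\in a\setminus a^*}(u_e-\theta_e)+b(a)$.

Let $g$ be a certificate and suppose that $a$ is suboptimal. Writing $\Delta_a=4\Delta_a-\Delta_a-2\Delta_a$, we obtain
$$\Delta_a\le\sum_{e\in a\setminus a^*}\big(4(u_e-\theta_e)-g_e\big)^++\big(4b(a)-2\Delta_a\big).\tag{1}$$

### B.2 The Linear Term

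Over all iterations, an arm $e\notin a^*$ contributes to the first sum of (1) at most
$$4(1+\rho)+\sum_{s\ge1}\Big(\frac{4\rho}{\sqrt s}-\frac{g_e}2\Big)^++\sum_{s\ge1}\Big(4(\hat\theta_{e,s}-\theta_e)-\frac{g_e}2\Big)^+.$$
The first series is at most $\max_{x\ge0}(8\rho\sqrt x-g_ex/2)=32\rho^2/g_e$. By Hoeffding's inequality, the second has expectation at most
$$4\int_{g_e/8}^\infty\sum_{s\ge1}e^{-2sx^2}\,dx\le4\int_{g_e/8}^\infty\frac{dx}{2x^2}=\frac{16}{g_e}.$$

### B.3 The Shared Term

Let $x_e=4\sqrt{\lambda/N_e}$, so that $4b(a)$ is the Euclidean norm of $(x_e)_{e\in a}$. Note that $\Delta_e\le\Delta_a$ for $e\in a$. Split the arms of $a$ into three groups.

- Those with $x_e\le\Delta_e/\sqrt m$ have norm at most $\Delta_a$.
- Those with $\Delta_e/\sqrt m<x_e\le\Delta_e$ have norm at most $\Delta_a+\sum x_e^2/(4\Delta_e)$, since $y\le\Delta_a+y^2/(4\Delta_a)$ for all $y$.
- Those with $x_e>\Delta_e$ have norm at most $\sum x_e$.

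With $s_e=16\lambda/\Delta_e^2$, it follows that $4b(a)-2\Delta_a\le\sum_{e\in a}\varphi_e(N_e)$, where
$$\varphi_e(s)=4\sqrt{\lambda/s}\;\mathbf 1\{s<s_e\}+\frac{4\lambda}{s\Delta_e}\,\mathbf 1\{s_e\le s<ms_e\}.$$
We have
$$\sum_{s\ge1}\varphi_e(s)\le\frac{32\lambda}{\Delta_e}+\frac{4\lambda(1+\log m)}{\Delta_e}.$$
Each value of $N_e$ occurs at most twice among the plays of $e$. So arm $e$ contributes at most $8(9+\log m)\lambda/\Delta_e$ in total. Summing (1) over the suboptimal iterations and optimizing over $g$ proves the theorem. ∎

For Remark 5.2, take $\lambda=0$ and $\rho^2=\log(mJT)$. A union bound shows that $Z_e=0$ for all $e\in a^*$ with probability at least $1-1/T$. This replaces the only step that used independence across arms.

## C Proof of Lemma 5.3 (Balanced Certificates)

A cycle means a simple directed cycle. Two arcs are parallel if they have the same tail and the same head.

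**Lemma C.1.** *Consider a loopless digraph on $n$ vertices with real arc costs $c_f$, in which every cycle costs at least $\Delta>0$. The arcs that lie on cycles admit weights $g_f>0$ such that:*

1. *the weight of every cycle equals its cost;*
2. *every set $F$ of such arcs, no two of them parallel, satisfies $\sum_{f\in F}1/g_f\le2n^2\log n/\Delta$.*

*Proof.* Each strongly connected component can be treated separately, so assume that the digraph is strongly connected. Let $D(u,v)$ be the least cost of a path from $u$ to $v$, with $D(u,u)=0$. Every nonempty closed walk splits into cycles and so costs at least $\Delta$.

For an arc $f$ from $u$ to $v$ and a vertex $s$, set
$$\sigma_s(f)=c_f+D(v,s)-D(u,s)\ge0,\qquad g_f=\frac1n\sum_s\sigma_s(f).$$
The distances telescope along a cycle, which proves the first claim. Also $\sigma_u(f)=c_f+D(v,u)\ge\Delta$, so $g_f>0$.

Let $f_1,f_2,\dots$ be the arcs of $F$ that leave $u$, in increasing order of weight. Their heads $v_1,v_2,\dots$ are distinct and differ from $u$. Since $D(u,v_i)\le c_{f_i}$, for $i\ne l$ we have
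$$\sigma_{v_l}(f_i)+\sigma_{v_i}(f_l)\ge D(v_i,v_l)+D(v_l,v_i)\ge\Delta.$$
Sum this over the pairs in $[j]$ and add the $j$ terms $\sigma_u(f_i)$. This gives
$$n\sum_{i\le j}g_{f_i}\ge\frac{j(j+1)}2\,\Delta,\qquad\text{so}\qquad g_{f_j}\ge\frac{(j+1)\Delta}{2n}.$$
The arcs leaving $u$ therefore contribute at most $(2n/\Delta)\sum_{j=1}^{n-1}1/(j+1)\le2n\log n/\Delta$. Summing over $u$ proves the second claim. ∎

**Flows.** Form the residual digraph of $a^*$. An arc $e\notin a^*$ keeps its direction and costs $-\theta_e$. An arc $e\in a^*$ is reversed and costs $\theta_e$.

Switching along a residual cycle yields another action whose gap is the cost of the cycle. So all cycles cost at least $\Delta$. Conversely, the symmetric difference between any action $a$ and $a^*$ splits into arc-disjoint residual cycles of total cost $\Delta_a$. The weights of Lemma C.1 are therefore a certificate. No two arcs outside $a^*$ are parallel, and the bound follows.

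**Ranking.** Number the items so that $a^*$ shows item $k$ at position $k$. Call an item $i>K$ an *outside* item. Build a digraph on $\{0,1,\dots,K\}$ as follows.

- Each eligible pair $(i,k)$ with $i\ne k$ gives an arc of cost $\theta_{(k,k)}-\theta_{(i,k)}$. It goes from $k$ to $i$ if $i\le K$, and from $k$ to $0$ otherwise.
- Each $k\in[K]$ has an arc of cost zero from $0$ to $k$, which stands for dropping item $k$.

Each cycle describes a recommendation other than $a^*$, so it costs at least $\Delta$. Each recommendation $a$ splits into arc-disjoint cycles of total cost $\Delta_a$.

A cycle enters vertex $0$ at most once. Hence $\Delta_a$ is at least $\Delta$ times the number of outside items in $a$. It is also at least the total weight, from Lemma C.1, of the other pairs in $a\setminus a^*$.

Average these two inequalities. We get a certificate that assigns $\Delta/2$ to the pairs with an outside item and half of their weight to the others. The latter arcs are not parallel, and the bound follows.

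**Short moves.** The edges at a vertex of a polytope generate its tangent cone. So $a-a^*=\sum_b\eta_b(b-a^*)$, with $\eta_b\ge0$ and $b$ ranging over the neighbors of $a^*$. Summing the coordinates outside $a^*$ gives $|a\setminus a^*|\le\ell\sum_b\eta_b$. We also have $\Delta_a=\sum_b\eta_b\Delta_b\ge\Delta\sum_b\eta_b$. Hence $g_e=\Delta/\ell$ is a certificate. ∎

## D Proof of Theorem 5.4 (Cost of Ruling Out a Long Move)

### D.1 The Problems and Two Priors

Take vertices $x_1,\dots,x_{k+1}$. Window $i\in[k]$ has two further sets $U_i,V_i$ of $h$ vertices each, and all arcs of the form
$$x_i\to U_i\to V_i\to x_{i+1}.$$
We call the $H=h^2$ arcs from $U_i$ to $V_i$ the *private arms* of the window.

*Path problem.* Add a separate path of $3k$ arcs from $x_1$ to $x_{k+1}$, called the *incumbent*. The other paths from $x_1$ to $x_{k+1}$ are the *challengers*.

*Ranking problem.* Instead, identify $x_{k+1}$ with $x_1$, and regard every vertex as both a position and an item. Item $v$ is eligible at position $u$ if $u=v$ or if $u\to v$ is an arc. The incumbent is the identity. Every cycle visits all the vertices $x_i$. So every other recommendation moves items along exactly one cycle, of length $3k$. These recommendations are the challengers.

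Both problems have the stated sizes. In both, a challenger chooses freely one private arm in each window.

Set
$$\beta=\frac{4\Delta\sqrt r}{k},\qquad\gamma=\frac{k\beta-\Delta}{3k}.$$
Since $\Delta\le2^{-11}$ and $r^{3/2}\le8k$, we have $0<\gamma<\beta\le1/(64r)$.

The arms of the incumbent have mean $1/2+\gamma$. Private arm $e$ of window $i$ has mean $1/2+\beta z_{ie}$, where $z_{ie}\in\{0,1\}$. We call it *boosted* if $z_{ie}=1$. All other arms have mean $1/2$. A challenger with $j$ boosted arms satisfies
$$\mu_{\text{incumbent}}-\mu_{\text{challenger}}=(k-j)\beta-\Delta.\tag{2}$$

Let $Y$ be a $\mathrm{Binomial}(2r,1/2)$ variable minus $r$. It is even with probability $1/2$. We define two priors on $z$, under which the windows are independent.

- Under $\mathbb P_0$, draw $Y_i$ from the law of $Y$ given that it is even.
- Under $\mathbb P_1$, draw $Y_i$ from the law of $Y$ given that it is odd.

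In both cases, boost a uniformly random set of $Y_i^2\le r^2\le H$ private arms in window $i$.

Under $\mathbb P_1$, every window has a boosted arm. By (2), the incumbent loses $\Delta$ per play. The gap of the instance is at least $\min(\beta,\Delta)\ge\Delta/k$.

Under $\mathbb P_0$, a window has no boosted arm with probability $p=2\binom{2r}{r}4^{-r}\ge1/\sqrt r$. Note that $kp\ge1$. A $\mathrm{Binomial}(k,p)$ variable is at least $\lfloor kp\rfloor$ with probability at least $1/2$ (Kaas & Buhrman, 1980). So with probability at least $1/2$, at least $k/(2\sqrt r)$ windows have no boosted arm. Call such an instance *good*. By (2), in a good instance the incumbent is the unique optimum and the gap is at least $\Delta$.

### D.2 The Priors Are Hard to Distinguish

Let $Q=\lfloor H/(4r)\rfloor$. Since $H\ge100r^2$, we have $Q\ge H/(8r)$ and $Q\ge12r$.

**Lemma D.1 (Exact queries).** *Suppose that a randomized procedure adaptively reads at most $Q$ entries of $z$ in each window. The laws of its output under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/16$.*

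*Proof.* The windows are independent, and the entries within a window are exchangeable. The law of each new answer therefore depends only on the earlier answers in that window, and not on which unread entry is chosen. So we may assume that the procedure receives the first $Q$ entries of each window. By exchangeability, their sum $X$ is a sufficient statistic for that window.

For $b\in\{0,1\}$ and $0\le j\le Q$, let
$$S_j^b=\mathbb E_b\binom Xj=\frac{\binom Qj}{\binom Hj}\;\mathbb E_b\binom{Y_1^2}{j}.$$
The finite difference of order $2r$ annihilates polynomials of lower degree. Thus $\mathbb E[(-1)^Yf(Y)]=0$ whenever $\deg f<2r$, and so $S_j^0=S_j^1$ for $j<r$.

The variable $2Y$ is a sum of $2r$ independent signs. Its even moments are at most those of a Gaussian with the same variance, so
$$\mathbb E\,Y^{2j}\le(r/2)^j(2j-1)!!\le r^jj!.$$
Conditioning on parity at most doubles this moment. Hence $0\le S_j^b\le2(rQ/H)^j\le2\cdot4^{-j}$.

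By inclusion–exclusion, $\mathbb P_b(X=x)=\sum_{j\ge x}(-1)^{j-x}\binom jxS_j^b$. The two laws of $X$ are therefore within distance
$$\frac12\sum_{j=r}^Q2^j\,|S_j^0-S_j^1|\le\sum_{j\ge r}2^{-j}=2^{1-r}.$$
Summing over the $k$ windows gives $k2^{1-r}\le1/16$. ∎

We now pass from exact queries to noisy rewards. Set
$$s=\Big\lfloor\frac1{2^{11}r^2\beta^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{sQ}2\Big\rfloor.$$
Both quantities inside the floors are at least one, so
$$\frac{k^2H}{2^{21}r^4\Delta^2}\le N\le\frac{k^2H}{\Delta^2}\le\frac T2.\tag{3}$$

**Lemma D.2 (Noisy rewards).** *For any bandit algorithm, let $E$ be the event that it plays challengers at most $N$ times in $T$ iterations. Then $|\mathbb P_0(E)-\mathbb P_1(E)|\le1/8$.*

*Proof.* Let $\nu_0$ and $\nu_1$ be the laws of the first $s$ rewards of an unboosted and a boosted arm. We have $\mathrm{KL}(\nu_1,\nu_0)\le4s\beta^2$. By Pinsker's inequality, their total variation distance $\tau$ is at most $\beta\sqrt{2s}\le1/(32r)$. We can write
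$$\nu_z=(1-\tau)\,\nu+\tau\,\nu_z',$$
where $\nu,\nu'_0,\nu'_1$ are probability laws and $\nu$ does not depend on $z$.

We simulate the algorithm with exact queries to $z$.

1. Mark each private arm independently with probability $\tau$. Abort if some window has more than $Q/2$ marks.
2. For a marked arm, query $z_{ie}$ and draw its first $s$ rewards from $\nu'_{z_{ie}}$. For an unmarked arm, draw them from $\nu$ without a query.
3. Run the algorithm. When it needs reward number $s+1$ of an unmarked arm, query $z_{ie}$. Draw all rewards after the first $s$ from their true law. The other arms have known laws.
4. Stop after $T$ iterations, or as soon as the algorithm selects a challenger for the $(N+1)$-th time. Output whether $E$ holds.

Without the abort rule, this simulation is exact. Each window supplies at most $N$ private rewards, so step 3 makes at most $N/s\le Q/2$ queries per window. The simulation thus reads at most $Q$ entries per window, and Lemma D.1 applies.

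The number of marks in a window has mean $H\tau\le Q/4$. By the Chernoff bound, the probability of aborting is at most $ke^{-Q/12}\le ke^{-r}\le1/32$ under either prior. Hence $|\mathbb P_0(E)-\mathbb P_1(E)|\le1/16+1/32$. ∎

### D.3 Final Step of the Proof

Suppose first that $\mathbb P_1(E)\ge1/8$. On $E$, the incumbent is played at least $T-N\ge T/2$ times. The average regret under $\mathbb P_1$ is then at least $\Delta T/16$, which gives (b).

Otherwise, Lemma D.2 gives $\mathbb P_0(E)\le1/4$. With $\mathbb P_0$-probability at least $1/4$, the instance is good and $E$ fails. On some good instance, $E$ therefore fails with probability at least $1/4$. The regret there is at least $\Delta N/4$, and (3) gives (a). ∎

### D.4 Proof of Remark 5.3

In the ranking problem, take $h=10r$, $K=k(2h+1)$ and $\Delta\le1/K$, with $k$ large. Make all remaining pairs eligible, with mean zero.

We have $K\beta\le1/4$. A recommendation that contains a new pair thus has mean at most $(K-1)(1/2+\beta)\le K/2-1/4$. It loses at least $1/4\ge h\Delta$ and shows at most $h$ private arms per window.

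Count each such play as $h$ challenger plays. The proof above then applies unchanged. Alternative (a) gives regret $\Omega\big(K^2/(\Delta\log^4K)\big)$, and (b) is excluded for reasonable algorithms as in Appendix E. On a good instance,
$$\sum_e1/\Delta_e\le2kh^2/\Delta+4K^2=O\big((K\log K)/\Delta\big).\qquad∎$$

## E Proof of Theorem 5.1 (Two-Term Law)

### E.1 Upper Bound

Lemma 5.3 and the general bound $G\le md/\Delta$ give $G\le C(M\log d+d)/\Delta$ in each class. For flows with $n>d$, we have $M=md$ and use the general bound. Substituting into Theorem 5.2, with $\sum_e1/\Delta_e\le d/\Delta$, proves the inequality in (i).

The general bound also holds when there are ties. Theorem 5.2 therefore shows that DuoRank is $C$-reasonable.

### E.2 Lower Bound on the Burn-in

We choose $k$ and $h$ so that Theorem 5.4 provides a problem in the class with
$$k^2h^2\ge cM/\log^2d.\tag{4}$$
Let $h_0=10(\lceil\log_2M\rceil+5)$. In every class $M\le d^2$, so $h_0=O(\log d)$. The choices below have $k\le M$, so $h\ge h_0$ implies $h\ge10r$.

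*Ranking.* Take $h=h_0$ and $k=\lfloor K/(2h^2)\rfloor$. The problem has at most $K$ positions and at most $K\le d$ pairs. For $K\ge C_0$, we have $k\ge3$, and (4) holds.

*Flows.* Take
$$h=\max\big(h_0,\lceil\sqrt M/m\rceil\big),\qquad k=\Big\lfloor\frac13\min\Big(\frac{\sqrt M}h,\frac d{h^2}\Big)\Big\rfloor.$$
Then $3k\le m$, $3kh\le n$ and $2kh^2\le d$. There are two cases.

- If $h=h_0$, then $k\ge\lfloor\sqrt M/(3h_0^2)\rfloor$.
- Otherwise $\sqrt M/m\le h\le2\sqrt M/m$, and $M\le md$ gives $k\ge\lfloor m/12\rfloor$.

Since $M\ge m\ge C_0$, both cases give $k\ge3$ and (4).

*Short moves.* Use the inclusion $\mathrm{Flow}(d,d,\ell)\subseteq\mathrm{Move}(\ell,d)$. Both classes have $M=\ell d$.

For $T\ge(d/\Delta)^{12\alpha}$, the horizon condition of Theorem 5.4 holds. On an instance with gap at least $\Delta/k\ge\Delta/d$, an $\alpha$-reasonable algorithm has
$$R(T)\le(d^2/\Delta)^\alpha\sqrt T<\Delta T/16.$$
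This excludes alternative (b). Alternative (a) and (4) then give regret at least $cM/(\Delta\log^6d)$.

### E.3 Lower Bound on the Logarithmic Term

This step is classical. Each class contains an ordinary bandit with $H\ge cd$ arms. For ranking and short moves, use a single position. For flows, use a single window with $h=\lfloor\sqrt d/3\rfloor$, no incumbent, and mean $1/2$ on its non-private arcs.

Give arm 1 the mean $1/2+\Delta$ and the other arms the mean $1/2$. For $i\ne1$, form a second instance by raising arm $i$ to $1/2+2\Delta$. Both instances have gap $\Delta$. Let $R$ and $R'$ be the two regrets, and let $n_i$ be the expected number of plays of $i$ in the first instance.

We use the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2):
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$
Take for $A$ the event that arm 1 is played at most $T/2$ times. The divergence between the two laws of the history is at most $17\Delta^2n_i$. Hence
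$$2(d/\Delta)^\alpha\sqrt T\ \ge\ R+R'\ \ge\ \frac{\Delta T}4\,e^{-17\Delta^2n_i}.$$
For $T\ge(d/\Delta)^{12\alpha}$, this gives $n_i\ge\log T/(68\Delta^2)$. Summing over $i$ yields $R\ge(H-1)\log T/(68\Delta)$.

The larger of the bounds from E.2 and E.3 is at least half their sum, which proves (ii). ∎
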